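# When Is Invariance Enough? Valid and Efficient Regression Tests under an Arbitrary Finite Orthogonal Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a one-sided test of one coefficient in a fixed-design linear model whose errors are only known to be invariant under a finite group of orthogonal transformations. We construct a randomization test that is valid in finite samples for every such group and every design. Suppose that the number of covariates $p$ is bounded and the level is below $1/2$. With a slowly growing number of draws, our test attains the local power of the $z$-test under i.i.d. Gaussian errors whenever any uniformly asymptotically valid test does. We give a necessary and sufficient condition on the group and the design for this to happen.

We also characterize, for any $p$ and a fixed number of draws, when the decisions of the infeasible test based on the true errors can be reproduced, apart from near-ties, uniformly over invariant error laws. This is possible if and only if a minimax approximation error vanishes. That error lies between $1/\nu$ and $p/\nu$, for an effective sample size $\nu$ determined by the group and the design. We work out both conditions for multiway, dyadic and clustered data.

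## 1. Introduction

Randomization inference in regression rests on a symmetry of the errors. We observe

$$y=x\beta+Z\gamma+\varepsilon\in\mathbb R^n,$$

where $X=[x,Z]$ is fixed and has rank $p$. We wish to test $H_0:\beta=0$ against $\beta>0$, assuming only that

$$\varepsilon\overset d=g\varepsilon\quad\text{for all }g\in\mathcal G. \tag{Inv}$$

Here $\mathcal G$ is a finite group of orthogonal matrices. Both $\mathcal G$ and $X$ may change arbitrarily with $n$.

Let $M$ be the projection onto $\operatorname{col}(Z)^\perp$, and scale $x$ so that $a=Mx$ is a unit vector. Write $t(v)=a^\top v$. The least squares estimator is then $T=t(y)=\beta+t(\varepsilon)$, and a fixed $\beta$ is a local alternative.

If the errors were observed, we could draw $G_1,\dots,G_m$ independently and uniformly from $\mathcal G$ and use the *original test*

$$\phi^*=\mathbb 1\{T>c^*\},\qquad c^*=k\text{-th largest of }t(G_1\varepsilon),\dots,t(G_m\varepsilon). \tag{1}$$

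Its size is at most $k/(m+1)$. In practice, residuals $\hat\varepsilon$ take the place of the errors, as in the methods of Freedman and Lane (1983) and Wu (1986). Toulis (2019) analyzed this substitution for a general group. Under non-degeneracy assumptions, he showed that the approximate test behaves asymptotically like $\phi^*$ if

$$\frac{E[\{t(G_1\hat\varepsilon)-t(G_1\varepsilon)\}^2]}{E[\{t(G_1\varepsilon)-t(G_2\varepsilon)\}^2]}\to0. \tag{C1}$$

He verified (C1) for permutations and, under leverage conditions, for sign flips. He proposed complex clustering and dependent data as further directions.

Condition (C1) is sufficient for one procedure to be approximately valid. It leaves open what the assumption (Inv) itself makes possible. For which groups and designs can a test be valid under (Inv) alone and still be efficient? And when can a feasible test do what $\phi^*$ does under every invariant law? This paper answers the first question for bounded $p$ and the second for all $p$.

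### 1.1 Overview of main results

Let $G$ be uniform on $\mathcal G$, let $\Phi$ be the standard normal cdf, and put $z=\Phi^{-1}(1-\alpha)$. Define

$$\Psi_n(C)=\sup_{v\in\mathbb R^n}E\big[\Phi\{t(Gv)-z\}\,\mathbb 1\{\|MGv\|\le C\}\big].$$

Taking $v=0$ shows that $\Psi_n(C)\ge\alpha$. Our main condition is

$$\Psi_n(C)\to\alpha\quad\text{for every fixed }C>0. \tag{V}$$

It says that no invariant disturbance can inflate the rejection rate of the $z$-test while leaving only a bounded trace in the residuals.

For bounded $p$ and $\alpha<1/2$, Theorem 2 shows that **an efficient test of level $\alpha$ under (Inv) exists if and only if (V) holds**. Efficiency refers to local power under i.i.d. Gaussian errors. A single construction works for all groups. It is always valid in finite samples, and it is efficient whenever efficiency is possible. In particular, relaxing finite-sample validity to uniform asymptotic validity does not make efficiency possible for any additional design.

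Section 3 treats the second question. We compute the smallest worst-case relative error $\zeta^2$ that any proxy for $\varepsilon$ can achieve, and show that

$$1/\nu\le\zeta^2\le p/\nu$$

for an explicit effective sample size $\nu$. For fixed $m$, the decisions of $\phi^*$ can be reproduced under all invariant laws, apart from near-ties, if and only if $\zeta\to0$. Thus a uniform version of (C1), optimized over proxies, is necessary as well as sufficient. If $p\zeta^2\to0$, a test with exact size does the job. Least squares residuals can be the wrong proxy: in Example 2 they give a false rejection rate tending to $1/2$, although $\zeta\to0$.

Section 4 applies the results. Under multiway or dyadic exchangeability with an intercept, both (V) and $\zeta\to0$ hold for every design, provided that $p$ is negligible relative to the smallest number of clusters. Under cluster sign flips, (V) reduces to a deletion diagnostic.

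### 1.2 Related work

Hoeffding (1952) gave conditions under which randomization tests match the power of parametric tests. For general groups acting on observed data, Dobriban (2022) studied consistency. Koning and Hemerik (2024) related power to the amount of signal that leaks into the reference distribution, which in our notation is $t(Ga)$.

With nuisance covariates, several finite-sample valid tests are known. Under exchangeability, Lei and Bickel (2021) obtained an exact test when $n/p$ exceeds roughly $1/\alpha$. Wen, Wang and Wang (2025) obtained a valid test for $p<n/2$. Guan (2024) obtained level $2\alpha$, and Li, Zhou and Zhang (2026) showed that this factor is sharp for a grouped version of that test.

Pouliot (2026) obtains exactness by projecting $x$ off all transformed nuisance covariates. Halkiewicz (2026) specializes this construction to sign flips in fixed-effect designs and computes its efficiency. Guo, Toulis and Wang (2026) give a possibly conservative test whose validity argument covers any group. They prove its consistency under two-way random-effects models.

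These papers study particular procedures, and several allow a larger $p$ than our Theorem 2. We know of no earlier necessary and sufficient condition, for a general group, for either of our questions.

We borrow several ideas. Maximizing a Monte Carlo $p$-value over nuisance parameters is due to Dufour (2006); see also Berger and Boos (1994). The exchangeability argument for random draws is as in Hemerik and Goeman (2018). Projections onto transformed designs come from the papers above. The new element of our first test is a filter, applied separately to each draw, that keeps the maximization from destroying power.

## 2. Main Results

### 2.1 A feasible procedure

Put $G_0=I$. For $g\in\mathcal G$, let $P(g)$ be the orthogonal projection onto $\operatorname{col}(MgZ)$. For $v\in\mathbb R^n$ and $r=0,\dots,m$, define the filtered statistic

$$\tau_r(v)=\begin{cases}t(G_rv),&\text{if }\ \max_{0\le l\le m}\|P(G_rG_l^\top)G_rv\|\le m\,n^{-1/2}\|MG_rv\|,\\[2pt]-\infty,&\text{otherwise.}\end{cases}\tag{2}$$

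The filter discards a draw if its residual is unusually well explained by one of the transformed nuisance designs. Our $p$-value is

$$\mathrm{pval}=\max_{u\in\operatorname{col}(Z)}\ \frac1{m+1}\,\#\{0\le r\le m:\ \tau_r(y+u)\ge\tau_0(y)\}. \tag{3}$$

It is unchanged if $y$ is multiplied by a positive constant or shifted by an element of $\operatorname{col}(Z)$.

Let $\alpha_m=\alpha+m^{-1/3}$. The test $\phi_{n,m}$ rejects if $\mathrm{pval}\le\alpha_m$ and an independent coin with success probability $\alpha/\alpha_m$ succeeds. The coin only serves to handle boundary cases; see Remark 1(b).

**Theorem 1.** *Under $H_0$ and (Inv), $P(\mathrm{pval}\le b)\le b$ for every $b\ge0$. This holds for every $n$, $m$, $X$ and $\mathcal G$. In particular, $E(\phi_{n,m})\le\alpha$.*

### 2.2 Sketch of main argument

Without the filter, the maximum in (3) would usually be useless. Sending $u$ to infinity in a suitable direction pushes at least half of the draws with $t(G_ru)\ne0$ above $T$.

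The filter prevents this because of the identity

$$P(g)gu=Mgu\qquad\text{for }u\in\operatorname{col}(Z). \tag{4}$$

A wrong nuisance value therefore moves the residual of draw $r$ within a known subspace of dimension less than $p$. Regular noise has a bounded projection on such a subspace. So draw $r$ can pass the filter only if $\|MG_ru\|$ is bounded. When $T$ exceeds the usual critical value, the fraction of draws that pass the filter and exceed $T$ is then at most about $\Psi_n(C)$.

The same quantity limits every other test. Gaussian noise plus $Gv$ is an invariant error. Given $G$ with $\|MGv\|\le C$, its law is contiguous to a Gaussian null law, under which an efficient test must agree with the $z$-test. Hence the size of any efficient test is at least about $\Psi_n(C)$.

### 2.3 Assumptions and main result

The *size* of a test is the supremum of its rejection probability under $H_0$, over all $\gamma$ and all laws satisfying (Inv). A sequence of possibly randomized tests $\phi_n$ is *efficient* if, when $\varepsilon\sim N(0,I)$,

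$$\liminf_n\ \inf_\gamma E(\phi_n)\ge\Phi(\beta-z)\quad\text{for every fixed }\beta>0.$$

By the Neyman–Pearson lemma, no test of level $\alpha$ can do better.

To describe our test beyond Gaussian errors, we use the following assumption. It does not require invariance, and its last part is a conditional form of Hoeffding's condition.

**(H)** For some constants $\kappa,\sigma>0$, we have $E(\varepsilon\varepsilon^\top)\preceq\kappa I$ and $P(\|\varepsilon\|^2\ge n/\kappa)\to1$. For each fixed $m$, the conditional law of $(t(G_r\varepsilon))_{r=0}^m$ given the draws converges weakly, in probability, to $N(0,\sigma^2I_{m+1})$.

**Theorem 2.** *Fix $\alpha\in(0,1/2)$, and let $n\to\infty$ with $p$ bounded. The following are equivalent.*

*(a) There is an efficient sequence of tests with size at most $\alpha+o(1)$.*

*(b) Condition (V) holds.*

*(c) The finite-sample valid tests $\phi_{n,m_n}$ are efficient for some sequence $m_n\to\infty$.*

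*Moreover, if (V) holds and the errors satisfy (H), then for every fixed $\beta\in\mathbb R$,*

$$\lim_{m\to\infty}\limsup_{n\to\infty}\ \sup_\gamma P\big(\phi_{n,m}\ne\mathbb 1\{T>\sigma z\}\big)=0. \tag{5}$$

**Remark 1.** (a) Necessity of (V) needs no bound on $p$. The proof of sufficiency uses only vectors $v\in\operatorname{col}(X)$. For bounded $p$, checking (V) is therefore a $p$-dimensional problem.

(b) If (V) holds at every level in some interval $(\alpha_0,\alpha]$, then (5) also holds for the plain test $\mathbb 1\{\mathrm{pval}\le\alpha\}$.

(c) The test does not use $\sigma$. Suppose that (V) holds and $\operatorname{Var}(T)\to\sigma^2$. Then (H) holds for centered invariant Gaussian errors whose covariance eigenvalues are bounded away from zero and infinity. When $\mathcal G$ flips the signs of individual observations, (H) also holds for independent centered errors with variances bounded below and fourth moments bounded above. In that case the test is asymptotically valid without symmetry.

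(d) Let $\Sigma$ be positive definite and commute with $\mathcal G$. Multiplication by $\Sigma^{-1/2}$ preserves the class of invariant laws. Applied to the whitened design, Theorem 2 determines when a valid test can attain the power of generalized least squares at $N(0,\Sigma)$.

## 3. Non-asymptotic analysis

We now ask for agreement with $\phi^*$ under every invariant law, including laws without moments or limits. In this section $p$ is unrestricted.

Write $\Pi(B)=E(G^\top BG)$, and call a matrix *invariant* if it commutes with $\mathcal G$. Define

$$A=\Pi(aa^\top),\qquad s(v)^2=v^\top Av=E\{t(Gv)^2\}.$$

Thus $s(\varepsilon)$ is the scale of the original randomization distribution, and $s(gv)=s(v)$. Let $\Omega_\Sigma=X(X^\top\Sigma^{-1}X)^{-1}X^\top$, and put

$$\zeta^2=\sup\left\{\frac{\operatorname{tr}(A\Omega_\Sigma)}{\operatorname{tr}(A\Sigma)}:\ \Sigma\succ0\text{ invariant}\right\}\in(0,1].$$

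Let $\omega_1(v)\ge\omega_2(v)\ge\cdots$ be the singular values of $A^{1/2}\Pi(vv^\top)^{1/2}$. The *effective sample size* is

$$\nu=\inf_{v\in\operatorname{col}(X),\ s(v)>0}\ \frac{\{\sum_i\omega_i(v)\}^2}{\sum_i\omega_i(v)^2}.$$

The denominator is $s(v)^2$, the squared $L^2$ norm of the function $g\mapsto t(gv)$. The numerator is its squared norm in the Fourier algebra of Eymard (1964).

Choose an $n\times q$ matrix $Q$, with $q\le p$, such that $Q^\top AQ=I_q$ and

$$\operatorname{col}(X)=\operatorname{col}(Q)\oplus\{\operatorname{col}(X)\cap\ker A\}.$$

**Theorem 3.** *For every $n$, $X$ and $\mathcal G$,*

$$\inf_f\ \sup\ \frac{E[\{f(y,G)-t(G\varepsilon)\}^2]}{E\{t(G\varepsilon)^2\}}=\zeta^2,\qquad\text{and}\qquad\frac1\nu\le\zeta^2\le\frac p\nu.$$

*The infimum is over all measurable $f$. The supremum is over all $\beta,\gamma$ and all invariant laws with a finite positive denominator. There is a $q\times n$ matrix $L$ with*

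$$LQ=I_q,\qquad\Pi(L^\top L)\preceq\zeta^2A, \tag{6}$$

*and the infimum is attained by $f(y,g)=t(g\hat\varepsilon)$, where $\hat\varepsilon=y-QLy$.*

If $a$ is orthogonal to the vectors fixed by $\mathcal G$, the denominator of (C1) is $2E\{t(G\varepsilon)^2\}$. The minimax value of the ratio in (C1) is then exactly $\zeta^2/2$.

The matrix $L$ also gives a test with exact size. Fix $1\le k\le m$, and let $\alpha=k/(m+1)$. Fit $m+1$ transformed copies of the design simultaneously, by solving

$$LG_r\Big(y-\sum_{l=0}^mG_l^\top Q\theta_l\Big)=0,\qquad r=0,\dots,m, \tag{7}$$

for $\theta_0,\dots,\theta_m\in\mathbb R^q$. Then set

$$S_r=t\Big\{G_r\Big(y-\sum_{l\ne r}G_l^\top Q\theta_l\Big)\Big\}.$$

If (7) is singular, set every $S_r$ to zero. The test $\phi^{\rm ex}$ rejects if $S_0$ is among the $k$ largest of $S_0,\dots,S_m$, with ties broken at random.

A *feasible test* is a decision based on $y$, the draws and independent randomness. We measure its disagreement with $\phi^*$, computed from the same draws, by

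$$D_\delta(\phi)=\sup P\big(\phi\ne\phi^*,\ |T-c^*|>\delta\,s(\varepsilon)\big).$$

The supremum is over all $\beta,\gamma$ and all invariant laws. Excluding near-ties plays the role of the anti-concentration assumption in Toulis (2019). A sequence *reproduces* $\phi^*$ if $D_\delta(\phi_n)\to0$ for every $\delta>0$.

**Theorem 4.** *(i) Under $H_0$ and (Inv), $E(\phi^{\rm ex})=\alpha$. For every $n$ and $\delta>0$,*

$$D_\delta(\phi^{\rm ex})\le6(m+1)^2\,\zeta^2\,\{p+4(m+1)/\delta^2\}.$$

*(ii) Fix $k$ and $m$, and let $n\to\infty$ with $p$ arbitrary. If $\zeta\to0$, then some feasible tests with size at most $\alpha$ for every $n$ reproduce $\phi^*$. If $\zeta\not\to0$, then no sequence of feasible tests, valid or not, reproduces $\phi^*$.*

For bounded $p$, the original test can therefore be reproduced if and only if $\nu\to\infty$. In that case $\phi^{\rm ex}$ reproduces it with exact size.

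## 4. Examples from Linear Regression

### 4.1 Invariances that work for every design

Let $F$ be the space of vectors fixed by $\mathcal G$, and suppose that $F\subseteq\operatorname{col}(Z)$. For a transitive permutation group, this means that the model has an intercept. Let $d$ be the smallest dimension of a nonzero invariant subspace orthogonal to $F$. A large $d$ is a version, for group actions, of quasirandomness (Gowers, 2008).

**Theorem 5.** *For every design with $F\subseteq\operatorname{col}(Z)$,*

$$\Psi_n(C)\le\alpha+C(p/d)^{1/2}+4p/(3d),\qquad\nu\ge d.$$

*Conversely, if $\alpha<1/2$ and $d\not\to\infty$, then (V) fails for some sequence of designs with $\operatorname{col}(Z)=F$.*

Suppose that $\dim F$ is bounded. Then valid efficient tests exist for all such sequences of designs with bounded $p$ if and only if $d\to\infty$. For permutations, $d=n-1$, and the bound $\zeta^2\le p/d$ recovers the condition $p/n\to0$ of Toulis (2019).

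**Example 1 (Multiway and dyadic data).** Consider a complete $n_1\times\dots\times n_J$ array with one observation per cell and every $n_i\ge2$. Suppose that the errors are separately exchangeable in each index. The nontrivial irreducible components have dimensions $\prod_{i\in I}(n_i-1)$ for nonempty $I$, so $d=\min_in_i-1$.

For jointly exchangeable errors on all unordered pairs of $N\ge5$ nodes, the dimensions are $N-1$ and $N(N-3)/2$, so $d=N-1$.

In both settings, the following hold for every design with an intercept:

- If $p$ is bounded and $d\to\infty$, the test of Section 2 is valid and efficient.
- If $p=o(d)$, a valid test reproduces $\phi^*$.
- If $p^2=o(d)$, the exact test $\phi^{\rm ex}$ reproduces $\phi^*$.

The last two statements place no condition on leverage, on moments, or on the relative sizes of the row, column and cell effects.

### 4.2 Cluster sign flips

Suppose that $\mathcal G$ flips the signs of whole clusters. Here $d=1$, so the design matters. Writing $v_c$ for the restriction of $v$ to cluster $c$, the singular values $\omega_i(v)$ are the numbers $|a_c^\top v_c|$, together with zeros. Hence

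$$\nu=\inf_v\frac{(\sum_c|a_c^\top v_c|)^2}{\sum_c(a_c^\top v_c)^2}.$$

At $v=a$, this ratio is an effective number of clusters of the kind studied by Carter, Schnepel and Steigerwald (2017).

Condition (V) also has an explicit form. Let $j$ be the largest integer with $2^{-j}>\alpha$. Let $\rho^2$ be the largest relative drop in the residual sum of squares of $x$ on $Z$ caused by deleting at most $j$ clusters.

**Theorem 6.** *For cluster sign flips and $\alpha<1/2$, condition (V) holds if and only if $\rho\to0$.*

Thus, at the one-sided 5% level and for bounded $p$, efficiency is possible exactly when deleting any four clusters has a negligible effect on the identifying variation.

**Example 2 (Failure of least squares residuals).** Take singleton clusters and a large $n$ divisible by 4. Before scaling, let $x$ have $n/2$ entries equal to $+1$, including the first, and $n/2$ entries equal to $-1$.

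Let $Z=[\mathbf 1,w]$, where $w_1=\ell=\lfloor n^{3/4}\rfloor$ and the other entries of $w$ are binary. Place $n/4$ of the ones in rows with $x_i=1$, and $n/4+\ell$ in rows with $x_i=-1$. Then $x\perp Z$, so $|a_i|=n^{-1/2}$.

Let $\varepsilon=\pm e_1$ with a fair sign, so that $T=\pm n^{-1/2}$ under $H_0$. The least squares residual has norm at most $\|e_1-w/\ell\|\to0$. Its randomization distribution therefore has scale $o(n^{-1/2})$, and the residual sign test rejects with probability tending to $1/2$.

However, each of the four binary covariate patterns occupies about $n/4$ rows. For $v=[x,\mathbf 1,w]b$, this gives $\|v\|_1\gtrsim n\|b\|$ and $\|v\|\lesssim\ell\|b\|$, so $\nu\gtrsim n^{1/2}$. After deleting the first row and any $j$ others, the correlation of $x$ and $w$ is $O(\ell/n)$, so $\rho\to0$. Both of our conditions hold.

The two conditions are distinct. If instead $Z=[\mathbf 1,e_1+e_2]$ and $x_2=-x_1$, then $\rho\to0$ but $\nu\le2$.

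## 5. Concluding remarks

For an arbitrary finite orthogonal group, condition (V) determines when validity and efficiency are compatible, provided that $p$ is bounded. The condition $\zeta\to0$ determines when the original test with a fixed number of draws can be reproduced under all invariant laws.

Three questions remain. We have not characterized efficiency when $p$ grows, although (V) remains necessary. We have not found the best attainable power when (V) fails. Finally, the tuning in Section 2.1 was chosen to simplify the proof, and we have not studied the computation or small-sample power of (3).

## Appendix A. Proof of Theorem 1

Let $\Gamma$ be uniform on $\mathcal G$ and independent of everything else. The matrices $\Gamma_r=G_r\Gamma$, $r=0,\dots,m$, are i.i.d. uniform and independent of $\varepsilon$. They satisfy $G_rG_l^\top=\Gamma_r\Gamma_l^\top$.

Thus $\tau_r(\Gamma\varepsilon)$ is a fixed function of $\Gamma_r\varepsilon$ and the set $\{\Gamma_r\Gamma_l^\top:0\le l\le m\}$. These $m+1$ statistics are exchangeable. By (Inv), so are $\tau_0(\varepsilon),\dots,\tau_m(\varepsilon)$. Their rank $p$-value,

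$$(m+1)^{-1}\#\{r:\tau_r(\varepsilon)\ge\tau_0(\varepsilon)\},$$

is therefore at most $b$ with probability at most $b$.

Since $P(g)=P(g)M$, the statistic $\tau_0(v)$ depends only on $Mv$. Under $H_0$, it follows that $\tau_0(y)=\tau_0(\varepsilon)$. Taking $u=-Z\gamma$ in (3) shows that pval is at least the rank $p$-value. ∎

## Appendix B. Proof of Theorem 2

Theorem 1 shows that (c) implies (a).

**Step 1. Necessity of (V).** Let $\phi_n$ satisfy (a), and average out its auxiliary randomness. Write $E_\mu$ for expectation under $y\sim N(\mu,I)$. Put

$$\psi=\mathbb 1\{T>z\},\qquad\Lambda=e^{T-1/2},\qquad\lambda=e^{z-1/2}.$$

For $u\in\operatorname{col}(Z)$, the likelihood ratio of $N(u+a,I)$ to $N(u,I)$ is $\Lambda$. The first law has $\beta=1$, and the second is an invariant null law. Hence, uniformly in $u$,

$$E_u\big(|\psi-\phi_n|\,|\Lambda-\lambda|\big)=E_{u+a}(\psi-\phi_n)-\lambda E_u(\psi-\phi_n)\le o(1).$$

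Under $E_u$, the law of $\Lambda$ is continuous and does not depend on $n$ or $u$. Splitting according to whether $|\Lambda-\lambda|$ is small gives

$$\Delta_n:=\sup_{u\in\operatorname{col}(Z)}E_u|\psi-\phi_n|\to0.$$

Suppose that $\|M\mu\|\le C$. The likelihood ratio of $N(\mu,I)$ to $N(\mu-M\mu,I)$ has second moment at most $e^{C^2}$. By Cauchy–Schwarz,

$$E_\mu(\phi_n)\ge\Phi\{t(\mu)-z\}-(e^{C^2}\Delta_n)^{1/2}.$$

For any $v$, the sum of $Gv$ and an independent $N(0,I)$ vector satisfies (Inv). Condition on $G$, and discard the event $\|MGv\|>C$. This shows that the size of $\phi_n$ is at least $\Psi_n(C)-(e^{C^2}\Delta_n)^{1/2}$. Thus (V) holds.

**Step 2. A consequence of (V).** Define

$$h(b)=\{\Phi(b-z)+\Phi(-b-z)\}/2.$$

Since $z>0$, this even function is strictly increasing in $|b|$. It satisfies $h(0)=\alpha$ and $h\le1/2$.

Taking $v=\pm a$ gives $E[h\{t(Ga)\}]\le\Psi_n(1)\to\alpha$. So $t(Ga)\to0$ in probability. As $|t(Ga)|\le1$,

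$$\|A\|_{\rm op}^2\le\operatorname{tr}(A^2)=a^\top Aa=E\{t(Ga)^2\}\to0. \tag{8}$$

Now let $\varepsilon$ be centered, with an invariant covariance $\Sigma$ of bounded norm. Given the draws, $t(G_r\varepsilon)$ and $t(G_l\varepsilon)$ have covariance $t(G_rG_l^\top\Sigma a)$. For $r=l$, this equals $a^\top\Sigma a$. For $r\ne l$, its second moment is $s(\Sigma a)^2$, which tends to zero by (8).

This proves the last part of (H) for the Gaussian errors of Remark 1(c), including $N(0,I)$. For individual sign flips, (8) reads $\sum_ia_i^4\to0$, and Lyapunov's theorem covers the independent errors of that remark. In both cases, Chebyshev's inequality gives the required lower bound on $\|\varepsilon\|^2$.

**Step 3. Properties of the filter.** Assume (V) and (H), and fix $\beta$ and $m$. Put $w=\beta a+\varepsilon$. Since $y-w\in\operatorname{col}(Z)$, we may compute pval from $w$. In particular, nothing below depends on $\gamma$.

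Let $b_0=2\beta^2+2\kappa p$. Any orthogonal projection $R$ of rank at most $p$ that depends only on the draws satisfies

$$E\|RG_rw\|^2\le b_0.$$

Taking $R=I-M$ and using (H) shows that $\|MG_rw\|^2\ge n/(4\kappa)$ with probability tending to one. The term $l=r$ in (2) is zero. Markov's inequality for the other $m$ terms gives

$$P\{\tau_r(w)=-\infty\}\le4\kappa b_0/m+o(1). \tag{9}$$

Let $\mathcal E$ be the event that

$$\tau_0(w)=T,\qquad\max_r\|P(G_r)G_rw\|\le m,\qquad\|w\|\le m\sqrt n.$$

By (9) and Markov's inequality, $P(\mathcal E^c)\le(4\kappa+2)b_0/m+o(1)$.

Suppose that $\mathcal E$ occurs, $u\in\operatorname{col}(Z)$ and $\tau_r(w+u)>-\infty$. Identity (4) and the term $l=0$ of the filter give

$$\begin{aligned}\|MG_ru\|&\le\|P(G_r)G_r(w+u)\|+\|P(G_r)G_rw\|\\&\le mn^{-1/2}\big(\|w\|+\|MG_ru\|\big)+m.\end{aligned}$$

For $n\ge4m^2$, we conclude that

$$\|MG_ru\|\le4m^2. \tag{10}$$

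**Step 4. Bounds on the $p$-value.** By (H) and (8), the conditional law of $(t(G_rw))_{r=1}^m$ given the draws converges to $N(0,\sigma^2I)$.

Strassen's (1965) theorem states that two laws at Prokhorov distance less than $\eta$ can be coupled to lie within $\eta$ of each other, except with probability at most $\eta$. Apply it to each of the finitely many values of the draws. We obtain i.i.d. $N(0,\sigma^2)$ variables $\xi_1,\dots,\xi_m$, independent of the draws, such that for every $\delta>0$ the event

$$\mathcal F=\Big\{\max_{r\ge1}|t(G_rw)-\xi_r|\le\delta\Big\}$$

has probability tending to one.

*Upper bound.* Suppose that $\mathcal E\cap\mathcal F$ occurs and $T\ge\sigma z+\delta$. By (10), an index $r\ge1$ can be counted in (3) only if $(\xi_r,G_r)$ belongs to

$$B_u=\{(\xi,g):\ \xi+t(gu)\ge\sigma z,\ \|Mgu\|\le4m^2\}.$$

For fixed $u$, this set has probability at most $\Psi_n(4m^2/\sigma)$, as we see by taking $v=u/\sigma$.

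The two inequalities defining $B_u$ are linear and quadratic in the $p-1$ coordinates of $u$. Each therefore describes the nonnegativity set of a function from a vector space whose dimension is bounded in terms of $p$. So the VC dimension of $\{B_u\}$ is bounded in terms of $p$ alone.

For such a class and $m$ i.i.d. observations, let $U$ be the largest deviation of an empirical frequency from its probability. Then $E(U)\le c_pm^{-1/2}$, where $c_p$ depends only on $p$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Hence

$$\mathrm{pval}\le1/m+\Psi_n(4m^2/\sigma)+U.$$

For $m\ge8$ and large $n$, condition (V) makes this at most $\alpha_m$ unless $U>m^{-1/3}/2$. That event has probability at most $2c_pm^{-1/6}$.

*Lower bound.* Suppose that $\mathcal F$ occurs and $T\le\sigma z-2\delta$. Taking $u=0$ and using $\tau_0(w)\le T$ gives

$$(m+1)\,\mathrm{pval}\ge\#\{r\ge1:\xi_r\ge\sigma z-\delta\}-\#\{r\ge1:\tau_r(w)=-\infty\}.$$

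The first count is binomial with success probability $1-\Phi(z-\delta/\sigma)>\alpha$. By (9), the second has expectation at most $4\kappa b_0+o(1)$. So $\mathrm{pval}>\alpha_m$, except on an event whose probability vanishes as $n$ and then $m$ tend to infinity.

**Step 5. Finishing the proof.** The coin succeeds with probability tending to one as $m\to\infty$. By (H), $T$ converges in law to $N(\beta,\sigma^2)$. Step 4 therefore bounds the iterated upper limit in (5) by

$$P\{|N(\beta,\sigma^2)-\sigma z|\le2\delta\}.$$

Letting $\delta\to0$ proves (5). Applying the upper bound of Step 4 at levels increasing to $\alpha$, together with the same lower bound, proves Remark 1(b).

Finally, apply (5) with $\beta=0$ and $\varepsilon\sim N(0,I)$. Choose $m_n\to\infty$ slowly enough that $P(\phi_{n,m_n}\ne\psi)\to0$. The law $N(\beta a,I)$ is contiguous to $N(0,I)$, so the same holds for every fixed $\beta$. This proves (c). ∎

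## Appendix C. Proof of Theorem 3

**Step 1. The optimal proxy.** We use a least favorable covariance, as is standard in robust estimation (Verdú and Poor, 1984). Let $\mathcal S$ be the compact convex set of invariant positive semidefinite matrices with trace one. For $L$ with $LQ=I$, put

$$R(L,\Sigma)=\operatorname{tr}(L\Sigma L^\top)-\zeta^2\operatorname{tr}(A\Sigma).$$

If $\Sigma\succ0$, the matrix $L=Q^\top A\Omega_\Sigma\Sigma^{-1}$ satisfies $LQ=I$. Since $AQQ^\top A\preceq A$,

$$\operatorname{tr}(L\Sigma L^\top)=\operatorname{tr}(Q^\top A\Omega_\Sigma AQ)\le\operatorname{tr}(A\Omega_\Sigma).$$

Thus $\inf_LR(L,\Sigma)\le0$. This infimum is finite and concave in $\Sigma$. Mixing with $I/n$ therefore extends the inequality to all of $\mathcal S$.

The function $R$ is continuous, convex in $L$ and linear in $\Sigma$, and $\mathcal S$ is compact. By the minimax theorem (Sion, 1958), $\inf_L\max_\Sigma R\le0$. The infimum is attained, because $R(L,I/n)\to\infty$ as $\|L\|\to\infty$. Taking $\Sigma=\Pi(vv^\top)$ for unit vectors $v$ gives (6).

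The space $\ker A$ is invariant, and both $t$ and $L$ vanish on it. Write $y=Qb+\mu_0+\varepsilon$ with $\mu_0\in\ker A$. Then

$$\hat\varepsilon=\varepsilon+\mu_0-QL\varepsilon,\qquad t(g\hat\varepsilon)-t(g\varepsilon)=-t(gQL\varepsilon). \tag{11}$$

The mean square of this difference over $g$ is $\|L\varepsilon\|^2$. By (Inv) and (6), $E\|L\varepsilon\|^2\le\zeta^2E\{s(\varepsilon)^2\}$. This proves the upper bound on the minimax value.

**Step 2. Lower bound.** Take an invariant $\Sigma\succ0$, and let $\varepsilon\sim N(0,\Sigma)$. Give the mean $\mu=x\beta+Z\gamma$ the independent prior $N(0,b\,\Omega_\Sigma)$, where $b>0$. The posterior covariance of $\varepsilon=y-\mu$ is $\{b/(1+b)\}\Omega_\Sigma$.

The Bayes risk for predicting $t(G\varepsilon)$ is therefore $\{b/(1+b)\}\operatorname{tr}(A\Omega_\Sigma)$, while $E\{t(G\varepsilon)^2\}=\operatorname{tr}(A\Sigma)$. Let $b\to\infty$, and take the supremum over $\Sigma$.

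**Step 3. The effective sample size.** We use an invariant form of an identity of Alberti (1983):

$$\Big\{\sum_i\omega_i(v)\Big\}^2=\inf_{\Sigma\succ0\text{ invariant}}\operatorname{tr}(A\Sigma)\;v^\top\Sigma^{-1}v. \tag{12}$$

To prove it, put $B=\Pi(vv^\top)$, so that $v^\top\Sigma^{-1}v=\operatorname{tr}(B\Sigma^{-1})$. The nuclear norm of $A^{1/2}B^{1/2}$ is at most $\|A^{1/2}\Sigma^{1/2}\|_F\|\Sigma^{-1/2}B^{1/2}\|_F$, which gives one inequality. If $A$ and $B$ are positive definite, equality holds at the invariant matrix

$$\Sigma=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}.$$

In general, apply this to $A+\eta I$ and $B+\eta I$, and let $\eta\to0$.

Let $v_1,\dots,v_p$ be a basis of $\operatorname{col}(X)$ that is orthonormal for $\Sigma^{-1}$. Then $\Omega_\Sigma=\sum_iv_iv_i^\top$, so $\operatorname{tr}(A\Omega_\Sigma)=\sum_is(v_i)^2$. By (12), each term is at most $\operatorname{tr}(A\Sigma)/\nu$. Hence $\zeta^2\le p/\nu$.

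Choosing $v_1$ proportional to a given $v$ shows that

$$\zeta^2\ge s(v)^2\big/\{\operatorname{tr}(A\Sigma)\,v^\top\Sigma^{-1}v\}.$$

Optimizing over $\Sigma$ and $v$ gives $\zeta^2\ge1/\nu$. ∎

## Appendix D. Proof of Theorem 4

Every invariant law is a mixture of laws of the form $\varepsilon=\Gamma v$, with $v$ fixed and $\Gamma$ uniform. In Steps 1 and 2 we may assume this form. Then $s(\varepsilon)=s$ is constant, the matrix $\Sigma=E(\varepsilon\varepsilon^\top)$ is invariant, and (6) gives

$$\operatorname{tr}(L\Sigma L^\top)\le\zeta^2s^2. \tag{13}$$

**Step 1. The exact test.** Whether (7) is singular depends only on the draws. When it is nonsingular, each $S_r$ is linear in $y$. At a mean vector $Qb+\mu_0$, the solution of (7) is $(b,0,\dots,0)$. It follows that

$$S_0(y)=\beta+S_0(\varepsilon),\qquad S_r(y)=S_r(\varepsilon)\quad(r\ge1).$$

With $\Gamma_r=G_r\Gamma$, the system and the statistics $S_r(\varepsilon)$ depend only on the quantities $\Gamma_rv$ and $\Gamma_r\Gamma_l^\top$. Permuting the $\Gamma_r$ permutes the statistics and preserves singularity. The statistics are therefore exchangeable under $H_0$, and the size is exactly $\alpha$.

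Define block matrices $K$ and $W$ with zero diagonal blocks and

$$K_{rl}=LG_rG_l^\top Q,\qquad W_{rl}=a^\top G_rG_l^\top Q\qquad(r\ne l).$$

Let $e$ be the vector with blocks $LG_r\varepsilon$. The vector of errors $S_r(\varepsilon)-t(G_r\varepsilon)$ equals

$$-W(I+K)^{-1}e=-We+W(I+K)^{-1}Ke.$$

If $\|K\|_F\le1/2$, its norm is at most $\|We\|+2\|W\|_F\|Ke\|$.

For $r\ne l$, the matrix $G_rG_l^\top$ is uniform. Thus $E(K_{rl}^\top K_{rl})\preceq\zeta^2I$ and $E(W_{rl}^\top W_{rl})=I$. Given the draws, each block of $e$ has second moment matrix $L\Sigma L^\top$. With $m_1=m+1$, Cauchy–Schwarz and (13) give

$$E\|K\|_F^2\le m_1^2p\zeta^2,\qquad E\|W\|_F^2\le m_1^2p,$$

$$E\|We\|^2\le m_1^3\zeta^2s^2,\qquad E\|Ke\|^2\le m_1^3\zeta^4s^2.$$

By Markov's inequality, the probability that $\|K\|_F>1/2$ or that the error norm exceeds $\eta s$ is at most

$$4m_1^2p\zeta^2+\frac{4m_1^3\zeta^2}{\eta^2}+\frac{4m_1^{5/2}p^{1/2}\zeta^2}{\eta}\le6m_1^2\zeta^2\Big(p+\frac{m_1}{\eta^2}\Big).$$

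Take $\eta=\delta/2$. Outside this event, $\phi^{\rm ex}=\phi^*$ whenever $|T-c^*|>\delta s$. This proves (i).

**Step 2. Sufficiency of $\zeta\to0$.** Let $\eta=\zeta^{2/3}$, and let $\hat c$ be the $k$-th largest of $t(G_1\hat\varepsilon),\dots,t(G_m\hat\varepsilon)$. Reject if $T>\hat c+2\eta\,s(\hat\varepsilon)$ and an independent coin with success probability $\alpha/\{\alpha+(m+4)\eta\}$ succeeds.

By (13), except with probability at most $4\zeta^2+m\zeta^2/\eta^2\le(m+4)\eta$, we have

$$\|L\varepsilon\|\le s/2,\qquad\max_{r\ge1}|t(G_rQL\varepsilon)|\le\eta s.$$

On this event, (11) gives $s/2\le s(\hat\varepsilon)\le3s/2$ and

$$c^*\le\hat c+2\eta\,s(\hat\varepsilon)\le c^*+4\eta s.$$

Under $H_0$, the threshold is thus exceeded with probability at most $\alpha+(m+4)\eta$. After the coin, the size is at most $\alpha$. For $\delta\ge4\eta$, we also have $D_\delta\le(m+4)(1+1/\alpha)\eta$, which tends to zero.

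**Step 3. Necessity.** Suppose that $\zeta>\zeta_0>0$ along a subsequence. Choose an invariant $\Sigma\succ0$ with $\operatorname{tr}(A\Sigma)=a^\top\Sigma a=1$ and $\operatorname{tr}(A\Omega_\Sigma)\ge\zeta_0^2$. Use the prior of Appendix C with $b=1$.

Given $y$, let $\tilde\varepsilon$ be an independent posterior copy of $\varepsilon$. Then $\varepsilon-\tilde\varepsilon\sim N(0,\Omega_\Sigma)$, independently of $(y,\varepsilon+\tilde\varepsilon)$. For fixed $g$, we can therefore write

$$t(g\varepsilon)-T=U+V,\qquad t(g\tilde\varepsilon)-T=U-V,$$

where $U$ and $V$ are independent centered Gaussian variables.

Since $\Omega_\Sigma\preceq\Sigma$, we have $\operatorname{Var}(U)\le9$ and

$$4\operatorname{Var}(V)=a^\top g\Omega_\Sigma g^\top a\le1.$$

The average of the last quantity over $g$ is at least $\zeta_0^2$. So it is at least $\zeta_0^2/2$ for a fraction at least $\zeta_0^2/2$ of the group. With $g$ random, it follows that $P(V>2,\ |U|<1)\ge c$, for some $c>0$ depending only on $\zeta_0$.

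Put $\delta=\sqrt c/2$. Since $E\{s(\varepsilon)^2\}=1$, both $\delta s(\varepsilon)$ and $\delta s(\tilde\varepsilon)$ are at most one, except with probability at most $c/2$. Hence the event

$$t(G_r\varepsilon)-T>\delta s(\varepsilon),\qquad T-t(G_r\tilde\varepsilon)>\delta s(\tilde\varepsilon)$$

has probability at least $c/2$. Given $(y,\varepsilon,\tilde\varepsilon)$, these events are independent and equally likely for $r=1,\dots,m$. By Jensen's inequality, all of them occur with probability at least $(c/2)^m$.

In that case, the original test accepts for $\varepsilon$ and rejects for $\tilde\varepsilon$, each with the required margin. A feasible test must disagree with one of these decisions. Since $(y,\varepsilon)$ and $(y,\tilde\varepsilon)$ have the same law, every feasible test has $D_\delta\ge(c/2)^m/2$ along the subsequence. ∎

## Appendix E. Proofs of Theorems 5–6

### E.1 Proof of Theorem 5

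Let $P_0$ be the projection onto $\operatorname{col}(X)\cap F^\perp$. The top eigenspace of $\Pi(P_0)$ is invariant and orthogonal to $F$, so it has dimension at least $d$. The trace of $\Pi(P_0)$ is at most $p$. Therefore

$$E\|P_0Gv\|^2\le(p/d)\|v\|^2.$$

In the definition of $\Psi_n$, we may assume that $v\perp F$. If $\|v\|\le2C$, then $E|t(Gv)|\le2C(p/d)^{1/2}$. Since $\Phi'\le1/2$, the expectation defining $\Psi_n$ is at most $\alpha+C(p/d)^{1/2}$.

If $\|v\|>2C$, then $\|MGv\|\le C$ implies $\|P_0Gv\|^2\ge3\|v\|^2/4$. This has probability at most $4p/(3d)$, which proves the bound on $\Psi_n$.

When $s(v)>0$, the top eigenspace of $A^{1/2}\Pi(vv^\top)A^{1/2}$ is also invariant and orthogonal to $F$. So $\omega_1(v)$ has multiplicity at least $d$, and

$$\sum_i\omega_i^2\le\omega_1\sum_i\omega_i\le\Big(\sum_i\omega_i\Big)^2\Big/d.$$

This gives $\nu\ge d$.

For the converse, take $x$ in an invariant subspace of dimension $d$ orthogonal to $F$. Then $A$ has trace one and rank at most $d$, so $\operatorname{tr}(A^2)\ge1/d$. By (8), condition (V) forces $d\to\infty$. ∎

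### E.2 Proof of Theorem 6

Deleting rows has the same effect on a residual sum of squares as adding their indicators to the regressors. Therefore

$$\rho=\max\{t(v):\ v\text{ is supported on at most }j\text{ clusters},\ \|Mv\|\le1\}. \tag{14}$$

**Step 1. Necessity.** Let $v$ attain (14). Since $P(Gv=v)\ge2^{-j}$, using $Cv$ in the definition of $\Psi_n$ gives

$$\Psi_n(C)\ge2^{-j}\Phi(C\rho-z).$$

If $\rho\not\to0$, this contradicts (V) for large $C$.

**Step 2. Sufficiency.** Fix $v$ and $C$, and put $w_c=Mv_c$. Then $Y=MGv$ is the sum of the $w_c$ with independent random signs. By symmetry, the expectation defining $\Psi_n$ equals

$$H=E[h\{t(Y)\}\,\mathbb 1\{\|Y\|\le C\}],$$

with $h$ as in Appendix B.

Choose $j$ of the $w_c$ in turn, each as far as possible from the span of those already chosen. The successive distances are nonincreasing.

Suppose first that the last distance exceeds $C$. Given all other signs, two distinct sign patterns on the chosen vectors produce sums more than $2C$ apart. To see this, consider the last chosen vector on which the patterns differ. Hence $P(\|Y\|\le C)\le2^{-j}$, and $H\le2^{-j-1}\le\alpha$.

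Otherwise, let the superscript $\perp$ denote the component orthogonal to the first $j-1$ chosen vectors. Then $\|w_c^\perp\|\le C$ for every $c$. By (14), $|t(w_c^\perp)|\le\rho\|w_c^\perp\|$ and $|t(Y-Y^\perp)|\le\rho\|Y\|$. Put $B^2=\sum_c\|w_c^\perp\|^2$, so that $E|t(Y^\perp)|\le\rho B$. Since $h(b)\le\alpha+|b|$,

$$H\le\min\big\{\alpha+\rho(C+B),\ P(\|Y^\perp\|\le C)\big\}. \tag{15}$$

It remains to show that the second term is small when $B$ is large. Form at least $B^2/(9C^2)-1$ disjoint groups of the $w_c^\perp$, each with total squared norm in $[8C^2,9C^2]$. The signed sum $V$ of a group satisfies $E\|V\|^4\le3(E\|V\|^2)^2$. By the Paley–Zygmund inequality, $P(\|V\|>C)\ge1/4$, independently across groups.

We use the following theorem of Kleitman (1970). A randomly signed sum of $N$ vectors, each of norm greater than $C$, lies in a given ball of radius $C$ with probability at most

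$$2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}.$$

Multiply each group sum by a fresh sign, which preserves the law of $Y^\perp$, and condition on the original signs. This gives $P(\|Y^\perp\|\le C)\le E\{(N+1)^{-1/2}\}$, where $N$ counts the groups with $\|V\|>C$.

This bound is at most $\alpha$ once $B$ exceeds a constant $B_0$ depending only on $C$ and $\alpha$. By (15), $\Psi_n(C)\le\alpha+\rho(C+B_0)$, which tends to $\alpha$ if $\rho\to0$. ∎
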